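# Every Score Sequence Has a Tournament of Bounded Clique-Width: The Exact Expressiveness of Two-Layer GNNs over Tournaments

Claude

*Autonomous unpublished manuscript*

## Abstract

Hauke and Wałęga showed that aggregate-combine-readout GNNs express first-order properties outside the logic $\mathrm C^2$. Their witness, being a linear order, is a property of tournaments that two layers can read off from the out-degrees. This raises the question of what else such networks can express.

We answer this question exactly for two-layer networks over tournaments, with arbitrary aggregation and readout functions. We do so relative to both first-order logic and counting monadic second-order logic, and obtain a decidable logic in each case. The proofs rest on a strengthening of Landau's theorem: every score sequence is realised by a tournament whose clique-width is at most an absolute constant. The corresponding statement is false for three layers, and it is false for arbitrary directed graphs.

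## 1 Introduction

Graph neural networks (GNNs) classify nodes by repeatedly combining the features of neighbours. Their *logical expressiveness* describes which formulas a single network can compute on graphs of all sizes. Barceló et al. (2020) proved two results on first-order (FO) node classifiers:

1. networks without global readout express exactly those definable in graded modal logic;
2. aggregate-combine-readout networks (ACR-GNNs) express at least those definable in $\mathrm C^2$, the two-variable logic with counting.

Hauke and Wałęga (2026) showed that the second inclusion is strict. A tournament is a linear order exactly when its *scores*, or out-degrees, are pairwise distinct. One layer computes the scores and a second compares them. Yet no $\mathrm C^2$ formula separates linear orders from other tournaments.

Exact characterisations have since been obtained by removing the ability to compare large degrees. Cuenca Grau, Feng, and Wałęga (2026) bound both aggregation and readout. Funk and Kojelis (2026) bound either the aggregation or the degree. In these settings the FO properties obtained stay within $\mathrm C^2$, so the linear order disappears. Kuusisto and Lutz (2026) survey the area.

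**The Problem.** We ask for an exact characterisation in the setting where the linear order arises: tournaments, two layers, and unrestricted functions. Behind this lies a combinatorial question. Scores can force a tournament to be a linear order. Can they force more complicated structure, such as a large grid?

Landau (1953) determined which sequences are score sequences, and Ghosh et al. (2026) study which problems can be solved from the scores alone. For undirected graphs, Nakahata (2019) bounds the clique-width of graphs that are determined by their degree sequence. We know of no earlier bound of this kind that applies to all sequences.

**Contributions.** In Section 3 we show that scores never force complicated structure. Every tournament has the same scores as a tournament of bounded clique-width.

In Section 4 we use this to identify the classifiers of two-layer ACR-GNNs over tournaments. The FO ones are exactly those of *cut logic*, which has no edge relation but can quantify over sets with a given number of outgoing arcs. A modular extension of cut logic plays the same role for counting monadic second-order logic (CMSO).

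In Section 5 we derive decidability and linear-time evaluation. We also show that the structure theorem extends neither to three layers nor to all directed graphs. Our results therefore do not characterise ACR-GNNs in general. Complete proofs for Sections 3 and 4 are in the appendix.

## 2 Preliminaries

**Tournaments.** A *tournament* $T$ on a finite set $V$ has exactly one arc between any two distinct nodes. Nodes may carry labels from a fixed finite set. We say that $u$ *beats* $v$ if the arc goes from $u$ to $v$. The *score* $s(v)$ is the number of nodes that $v$ beats. A *rewiring* of $T$ is a tournament on the same labelled nodes with the same scores. The number of arcs leaving a set $X$ is
$$\delta(X)=\sum_{v\in X}s(v)-\binom{|X|}{2}.$$
We use this formula to define $\delta$ for any function $s$.

**Fact 1** (Landau 1953; Hakimi 1965). *Let $s\colon V\to\mathbb Z$ have sum $\binom{|V|}2$, and let some arcs be prescribed. They extend to a tournament with scores $s$ if and only if, for every $X$, at most $\delta(X)$ prescribed arcs leave $X$.*

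**GNN Node Classifiers.** We use the directed architecture of Hauke and Wałęga. A layer updates the vector of a node using its old vector and three multisets: the vectors of its in-neighbours, of its out-neighbours, and of all nodes. The update functions and the final classification function are arbitrary. Networks are applied to unlabelled graphs.

Let $T_x$ be $T-x$ with the nodes beaten by $x$ labelled. Call a property *score-invariant* if rewiring preserves it.

**Proposition 2.** *A node classifier is expressible over tournaments by a two-layer ACR-GNN if and only if its value at $(T,x)$ is a score-invariant property of $T_x$.*

*Proof.* After one layer, a node's vector depends only on its score and on $|V|$. After two layers, the vector of $x$ depends only on the multisets of scores of its in- and out-neighbours. Injective encodings let a network compute any function of these two multisets. They determine, and are determined by, the multiset of labelled scores of $T_x$. ∎

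**Logical Node Classifiers.** CMSO extends FO with quantification over sets of nodes and with atoms $|X|\equiv j\pmod p$. In both logics, formulas $\varphi(x)$ about $T$ translate to sentences about $T_x$, and conversely.

The *rank-$q$ type* of a structure records the sentences of quantifier rank $q$ that it satisfies. For CMSO we fix finitely many moduli, so there are finitely many types. The type of a disjoint union, or of a quantifier-free redefinition, is determined by the types of the inputs (Courcelle and Engelfriet 2012).

**Width.** A *layout* of a directed graph is a rooted binary tree whose leaves are the nodes. We identify each tree vertex with the set of leaves below it. Two nodes of such a set $X$ are in the same *class* if they have the same arcs to and from all nodes outside $X$. The *width* of the layout is the largest number of classes of any of its sets. The width of a graph is the least width of its layouts. This parameter is known as module-width, and it is within a factor of two of clique-width (Rao 2008).

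## 3 Tournaments of Bounded Width

This section is devoted to our main combinatorial result.

**Theorem 3.** *There is a constant $w$ such that every tournament has a rewiring of width at most $w$.*

The construction starts from a fractional tournament, in the sense of Moon (1963). A *weighting* of a set of pairs assigns to each pair numbers $p_{uv},p_{vu}\ge0$ with sum $1$. The *weight* of a node $u$ is $\sum_v p_{uv}$.

Our first tool rounds a weighting while creating few classes. Suppose that the nodes are partitioned into *groups*, and each group into linearly ordered *pieces*. A *cell* consists of two pieces from different groups, which *face* each other. It is *homogeneous* if all its pairs have weight $1$ in the same direction.

**Lemma 4.** *Take a weighting of some cells in which each group has integer total weight. In some of the non-homogeneous cells, mark one of the two pieces. The pairs of these cells can be oriented so that:*

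- *(a) group totals and homogeneous cells are unchanged;*
- *(b) in each cell, each piece splits into at most three intervals whose nodes have the same arcs in that cell;*
- *(c) the out-degree of a node differs from the average weight in its piece by at most $2+A+B$.*

*Here $A$ is the total size of the marked pieces facing that piece, and $B$ is the largest size of a piece facing it in an unmarked non-homogeneous cell.*

*Proof sketch.* Round the total weight of each cell to an integer. Then cancel cycles until the unmarked non-homogeneous cells form a forest. ∎

Rounding changes the scores. Our second tool absorbs these errors exactly, inside sets that are nearly regular. Fix $\zeta=10^{-4}$ and $m_0=10^6$.

**Definition 5.** A *box* consists of disjoint ordered sets $H$ and $P$, with $m=|H|\ge m_0$ and $|P|\le\zeta m$, and an integer function $\rho$ such that:

- (B1) $|\rho(v)-m/2|\le m/100$ on $H$, and $0\le\rho(v)\le m$ on $P$;
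- (B2) $\sum_v\rho(v)=\binom m2+m|P|$.

The sets $H$ and $P$ are divided into intervals called *runs*. The *variation* of the box is the sum of $|\rho(v)-\rho(v')|$ over consecutive nodes of the same run.

**Lemma 6.** *For each $K$ there is $w_K$ with the following property. In a box with at most $K$ runs and variation at most $Km$, the pairs meeting $H$ can be oriented with out-degrees $\rho$. Moreover, this can be done with a layout in which every set is a union of at most $w_K$ subintervals of runs, each contained in one class.*

*Proof sketch.* Halve the size, the variation and the number of runs simultaneously. Orient the pairs between the halves by Lemma 4, so that both halves are nearly regular again. The number of new runs depends only on the ratio of variation to size, and this ratio stays bounded. ∎

*Proof sketch of Theorem 3.* Sort the nodes by score, and let $f(v)$ be the number of arcs leaving the first $v$ nodes. Where $\sqrt f$ changes slowly, we cut the order into windows of length proportional to $\sqrt f$. These become the sets $H$ of boxes. Nodes at which $\sqrt f$ changes quickly are few, and they become the set $P$ of a neighbouring box. We construct a weighting in which each box interacts with boundedly many others, round it by Lemma 4, and complete each box by Lemma 6. ∎

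## 4 Logical Expressiveness Over Tournaments

We now turn to the two characterisations. Neither of the logics below has an edge relation.

**Definition 7.** *Cut logic* (CL) has equality, label predicates, atoms $x\in X$, Boolean connectives and node quantifiers. For each $k\in\mathbb N$ it also has the quantifier $\exists^kX$, meaning "there is a set $X$ with $\delta(X)=k$".

*Modular cut logic* (MCL) adds unrestricted set quantifiers and the atoms $|X|\equiv j\pmod p$ and $s(x)\equiv j\pmod p$.

For example, linear orders are defined by
$$\forall x\;\exists^0X\;\exists^0Y\;\big(x\notin X\wedge Y=X\cup\{x\}\big).$$
Strong connectivity says that no non-empty proper subset has $\delta=0$.

Fix a score-invariant CMSO sentence $\varphi$, and write $\varphi(s)$ for its value on tournaments with scores $s$. Theorem 3 implies that $\varphi$ cannot keep exact track of large scores.

**Lemma 8.** *There are $p,k_0\ge1$, with $p=1$ if $\varphi$ is in FO, such that the following holds. Suppose that at least $k_0$ nodes lose to $a$ and beat $b$, and at least $k_0$ nodes lose to $b$ and beat $a$. Then adding $p$ to $s(a)$ and subtracting $p$ from $s(b)$ gives a score function with the same value of $\varphi$.*

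*Proof sketch.* Rewire $T-\{a,b\}$ to bounded width. When wins are moved from $b$ to $a$, the value of $\varphi$ depends only on how many are moved. At bounded width this dependence is eventually periodic, and for FO it is eventually constant. The argument parallels the analysis of symmetric functions in constant-depth circuits by Fagin et al. (1985). ∎

Put $k=4k_0$. A set $X$ *splits* $C$ if it contains some but not all nodes of $C$. Call $C$ *linked* if $|C|\ge2k_0+2$ and every $X$ that splits $C$ has $\delta(X)\ge k$.

**Lemma 9.** *Let $s$ and $s'$ be score functions on the same labelled nodes, equal outside $C$ and congruent modulo $p$ on $C$. If $C$ is linked for both, then $\varphi(s)=\varphi(s')$.*

*Proof sketch.* Use Lemma 8 to make the scores in $C$ as equal as possible. By convexity, $C$ stays linked. ∎

**Theorem 10.** *Over labelled tournaments:*

1. *the score-invariant FO properties are exactly the CL properties;*
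2. *the score-invariant CMSO properties are exactly the MCL properties.*

*Proof sketch.* Initial segments of the score order with small $\delta$ divide the nodes into blocks. By Lemma 9, only a bounded amount of information about each block matters. Hence $\varphi$ is a property of a word over a finite alphabet. This property is regular, and it is first-order definable when $\varphi$ is in FO. The word can be described in MCL and in CL, respectively. ∎

Together with Proposition 2, this answers our question.

**Corollary 11.** *Over tournaments, an FO classifier is expressible by a two-layer ACR-GNN if and only if it is equivalent to a CL sentence evaluated in $T_x$. The same holds with CMSO and MCL in place of FO and CL.*

## 5 Impact on Decidability and Limits of the Result

Theorem 3 also has algorithmic consequences.

**Corollary 12.** *Satisfiability and equivalence of MCL sentences over tournaments are decidable. Every score-invariant CMSO property can be evaluated with $O(n)$ arithmetic operations, given the $n$ labelled scores.*

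*Proof.* MCL translates effectively into score-invariant CMSO. By Theorem 3, such a sentence is satisfiable if and only if it has a model of width at most $w$. Satisfiability of CMSO at bounded clique-width is decidable (Courcelle and Engelfriet 2012). For evaluation, bucket-sort the scores, compute the word from the proof of Theorem 10, and run a finite automaton on it. ∎

The structure theorem depends on both of our restrictions.

**Theorem 13.** *For every $w$, some tournament is distinguished by a three-layer ACR-GNN from all tournaments of width at most $w$. Likewise, some directed graph is distinguished by a two-layer ACR-GNN from all directed graphs of width at most $w$.*

*Proof.* A graph of width at most $w$ on $N$ nodes is described by a binary tree with bounded data at each vertex. So there are $2^{O(N)}$ such graphs up to isomorphism. It suffices to find superexponentially many graphs that the networks distinguish from each other. Let $\tau$ range over the permutations of $\{1,\dots,n\}$.

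Take the linear order on $1,\dots,2n$ in which larger nodes beat smaller ones. Reverse the arc between $i$ and $n+\tau(i)$ for each $i\le n$. For $i\le n-2$, node $i$ is the only node with score $i$, and the highest score among the nodes it beats is $n+\tau(i)-2$. Two layers compute this information and a third reads it out. This distinguishes $n!/2$ tournaments.

For directed graphs, take nodes $a_i,b_i,c_i$ with arcs $a_j\to b_i$ for $j\le i$ and $b_i\to c_j$ for $j\le\tau(i)$. The nodes with positive in- and out-degree have the degree pairs $(i,\tau(i))$. So two layers recover $\tau$. ∎

## 6 Conclusions

Every score sequence has a realisation of bounded clique-width. From this we obtained exact and decidable descriptions of the FO and CMSO classifiers that two-layer ACR-GNNs express over tournaments. The linear order of Hauke and Wałęga turns out to be typical of this setting: each of these classifiers is a regular property of a linearly ordered sequence of blocks.

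We have not settled whether every degree sequence of an undirected graph has a realisation of bounded clique-width. There are at most $4^n$ such sequences of length $n$, so the counting argument of Theorem 13 does not rule this out.

## References

- Barceló, P.; Kostylev, E. V.; Monet, M.; Pérez, J.; Reutter, J.; and Silva, J. P. 2020. The logical expressiveness of graph neural networks. *ICLR*.
- Büchi, J. R. 1960. Weak second-order arithmetic and finite automata. *Z. Math. Logik Grundlagen Math.* 6.
- Courcelle, B.; and Engelfriet, J. 2012. *Graph Structure and Monadic Second-Order Logic*. Cambridge University Press.
- Cuenca Grau, B.; Feng, E.; and Wałęga, P. A. 2026. The correspondence between bounded graph neural networks and fragments of first-order logic. *AAAI*.
- Fagin, R.; Klawe, M.; Pippenger, N.; and Stockmeyer, L. 1985. Bounded-depth, polynomial-size circuits for symmetric functions. *Theoret. Comput. Sci.* 36.
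- Funk, M.; and Kojelis, D. 2026. Towards understanding the expressive power of GNNs with global readout. arXiv:2604.22870.
- Ghosh, P.; Kuchlous, S.; Mehra, S.; and Mukhopadhyay, S. 2026. The power of the score sequence of a tournament. arXiv:2607.15260.
- Hakimi, S. L. 1965. On the degrees of the vertices of a directed graph. *J. Franklin Inst.* 279.
- Hauke, S. P.; and Wałęga, P. A. 2026. Aggregate-combine-readout GNNs are more expressive than logic $C^2$. *AAAI*; arXiv version 2025.
- Hobby, C. R.; and Rice, J. R. 1965. A moment problem in $L_1$ approximation. *Proc. Amer. Math. Soc.* 16.
- Kuusisto, A.; and Lutz, C. 2026. Where modal logic meets machine learning: graph neural networks. arXiv:2612.02011.
- Landau, H. G. 1953. On dominance relations and the structure of animal societies III. *Bull. Math. Biophys.* 15.
- McNaughton, R.; and Papert, S. 1971. *Counter-Free Automata*. MIT Press.
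- Moon, J. W. 1963. An extension of Landau's theorem on tournaments. *Pacific J. Math.* 13.
- Nakahata, Y. 2019. On the clique-width of unigraphs. arXiv:1905.12461.
- Nickelsen, A.; and Tantau, T. 2005. The complexity of finding paths in graphs with bounded independence number. *SIAM J. Comput.* 34.
- Rao, M. 2008. Clique-width of graphs defined by one-vertex extensions. *Discrete Math.* 308.
- Schützenberger, M.-P. 1965. On finite monoids having only trivial subgroups. *Inform. and Control* 8.

# Technical Appendix

## A Proofs for Section 3

### Proof of Lemma 4

Let $\mu(P,Q)$ be the total weight from piece $P$ to piece $Q$. Send $|P||Q|$ units from each cell to its two pieces according to $\mu$, and from there to their groups. By integrality of network flows, we can round every $\mu(P,Q)$ and every piece total up or down without changing the group totals.

Call a cell *partial* if $0<\mu(P,Q)<|P||Q|$. Suppose that the unmarked partial cells contain a cycle of pieces $P_1,\dots,P_j$. Add the same integer to all $\mu(P_i,P_{i+1})$, with indices modulo $j$, until one of these cells stops being partial. Piece totals do not change. By repeating this we make the unmarked partial cells a forest. Root the forest, and mark the parent in each of its cells. Each piece faces at most one newly marked piece.

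Now orient each partial cell. If $P$ is its marked piece, each node of $P$ beats the first $\lfloor\mu(P,Q)/|P|\rfloor$ or $\lceil\mu(P,Q)/|P|\rceil$ nodes of $Q$. Hand out the extra wins in cyclic order along $P$, continuing from one such cell to the next.

This gives (a) and (b). The out-degrees of two nodes of a piece differ by at most $1+A+B$, and their average has moved by at most $1$. This gives (c). ∎

### Proof of Lemma 6

We split the box recursively until $m<3m_0$. Each step preserves (B1) and (B2), halves $|H|$ and $|P|$ up to an error of $3$, and at least halves the variation. The accumulated errors in the sizes are at most $6$. Hence at every stage $m\ge m_0$, $|P|\le2\zeta m$, and the variation is at most $2Km$.

**Base case.** Let each $v\in P$ beat any $\rho(v)$ nodes of $H$. The remaining targets $\rho'$ on $H$ have mean $(m-1)/2$ and lie within $m/50$ of it. The weighting $\frac12+(\rho'(u)-\rho'(v))/m$ realises them. Lemma 4 with one-node groups turns it into an orientation. The box has bounded size, so any layout will do.

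**Halving.** Any three integrable densities on an interval can be halved simultaneously with three cuts (Hobby and Rice 1965). Regard each node of $H$ as a unit interval with three densities:

- the constant $1$;
- the absolute change of $\rho$ to the next node of its run;
- the indicator of being last in its run.

Break the runs at the cuts. If a cut falls inside a node, make that node a run of its own and put it in either half. Treat $P$ in the same way. We obtain halves $(H_1,P_1)$ and $(H_2,P_2)$, each with at most half of the variation. Each also has at most half of the runs, plus a constant. Write $m_i=|H_i|$.

**Pieces.** Divide the values of $\rho$ by thresholds spaced $\zeta m$ apart. By averaging over their offset, we can ensure that they separate at most $2K/\zeta$ pairs of consecutive nodes within runs. Partition $H_1,H_2,P_1,P_2$ by these thresholds. Cut each part, along its order, into pieces of size at most $\zeta m$. The number of pieces is bounded by an absolute constant.

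**Weighting.** The two halves are the groups. A piece of $P_i$ gets weight $0$ against $H_{3-i}$ if all its values are at most $m/8$, and weight $1$ if all are at least $7m/8$. Otherwise each of its nodes $v$ gets weight $\rho(v)/m$. For $u\in H_1$ and $v\in H_2$ put
$$p_{uv}=\theta+\frac{\rho(u)-m/2}{m_2}-\frac{\rho(v)-m/2}{m_1}.$$
The *residual* of a node is $\rho$ minus its weight against the other half. Choose $\theta$ so that the residuals of the first half satisfy (B2). Those of the second half then do too. By (B1) and (B2), the average of the $p_{uv}$ is within $0.03$ of $\frac12$. Each $p_{uv}$ is within $0.09$ of that average, so this is a valid weighting.

**Rounding.** Apply Lemma 4 without marks. Weights vary by at most $\zeta m$ on a piece, so each residual moves by at most $3\zeta m$.

On a piece of $P_i$ with weight $0$ or $1$, the residuals are unchanged and lie in $[0,m_i]$. On the other pieces of $P_i$ they were at distance at least $m/20$ from both ends of that interval, so they remain in it. On $H_i$ the residuals were all equal, so they now differ by at most $6\zeta m$. By (B2), their mean is within $|P_i|+1$ of $m_i/2$. Thus (B1) holds in both halves.

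Finally, break the runs at the boundaries of pieces and of the intervals from Lemma 4(b). All nodes of a new run have the same arcs to the other half. In particular, passing from $\rho$ to the residual does not increase the variation. If the box had $R$ runs, each half has at most $R/2+c$ runs, where $c$ depends only on $K$. So the number of runs never exceeds $\max(K,2c)$, and the recursion tree is the required layout. ∎

### Proof of Theorem 3

Choose, in this order, a large $\Lambda$, a small $\varepsilon$ and a small $\kappa$. We write $C$ for constants that depend on $\Lambda$ and $\varepsilon$, and $C_\Lambda$ for constants that depend on $\Lambda$ alone.

**Step 1: a weighting.** Among all weightings in which each node $v$ has weight $s(v)$, take the one that minimises $\sum(p_{uv}-\frac12)^2$. By Lagrange duality there are reals $a_v$ such that $p_{uv}$ is the point of $[0,1]$ nearest to $\frac12+a_u-a_v$. Number the nodes $1,\dots,n$ so that $a_v$ is non-decreasing. Then $s(v)$ is non-decreasing too.

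For $u<v$, call
$$\pi_{uv}=p_{uv}=\max\big(0,\tfrac12-(a_v-a_u)\big)$$
the *flow* from the *tail* $u$ to the *head* $v$. Let $\mathrm{in}(v)$ and $\mathrm{out}(v)$ be the total flows into and out of $v$. Define
$$g(v)=s(v)-(v-1),\qquad f(v)=\sum_{u\le v}g(u),\qquad r(v)=\sqrt{f(v)+1}.$$
Then $g=\mathrm{out}-\mathrm{in}$ and $f(v)=\sum_{y\le v<z}\pi_{yz}$. Since the scores are sorted,
$$g(v+1)\ge g(v)-1.\tag{1}$$
If $y<v<z$ and $\pi_{yz}>0$, then $\pi_{yz}=\pi_{yv}+\pi_{vz}-\frac12\le2\pi_{yv}\pi_{vz}$. Hence
$$f(v)\le\mathrm{out}(v)\,\big(1+2\,\mathrm{in}(v)\big).\tag{2}$$

**Step 2: windows.** A node $v$ is *rising* if $g(v)\ge\Lambda r(v)$, *falling* if $-g(v)\ge\Lambda r(v-1)$, and *calm* otherwise. A calm node changes $r$ by less than $\Lambda$. A rising node increases $r$ by at least $\Lambda/2$ and has $r(v)\ge\Lambda$. A *stretch* is a maximal interval of calm nodes.

Consider a stretch that follows a rising node $v$. If it has at least $\lceil r(v)\rceil$ nodes, its first $\lceil r(v)\rceil$ nodes form a window called a *host*. Otherwise we call its nodes *sources*. By (1), they have $g\ge(\Lambda-2)r(v)$, and the node after the stretch is rising. Rising nodes are also called sources.

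Reversing all arcs gives the mirror-image definitions of *sinks* and of the hosts that precede them. By (1), a stretch between a rising and a falling node is long enough to contain its two hosts disjointly.

Cut the rest of each stretch into windows, from left to right. If $j$ is the preceding position, take one node when $\varepsilon r(j)<m_0$, and take $\lceil\varepsilon r(j)\rceil$ nodes otherwise. If too few nodes remain, add them to an adjacent window of the stretch. If that window is a singleton, make them singletons instead. If the stretch has no window at all, call it a *valley*.

The following properties hold.

*(W1) On a window with $m$ nodes, and just before it, $r\le Cm$. For hosts, $r\le C_\Lambda m$.* This follows because calm nodes change $r$ by less than $\Lambda$.

*(W2) If a window has $m>1$ nodes, then $m\ge m_0$. Moreover, either $\mathrm{out}\ge100m$ throughout the window, or $\mathrm{in}\ge100m$ throughout it.* A host after a rising node $v$ has $m\le3r(v)$, and $g\ge(\Lambda-3)r(v)$ on it. Other hosts are symmetric. On the remaining windows with $m>1$ we have $m\le4\varepsilon r$ and $\mathrm{in}\le\mathrm{out}+2\Lambda r$. So (2) gives $\mathrm{out}\ge r/(10\Lambda)\ge100m$.

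*(W3) A maximal interval of sources is followed by a host. If the host has $m$ nodes, the interval has at most $\zeta m/2$ nodes. The same holds for sinks, in mirror image.* A stretch of $\ell<r$ sources raises $r$ to at least $\sqrt{r^2+\ell(\Lambda-2)r}$. By concavity in $\ell$, this is at least $r+\ell\sqrt\Lambda/2$. Thus $r$ grows by at least $\sqrt\Lambda/2$ per source on average, and its final value is at most $m$.

*(W4) A valley $Z$ lies between sinks and sources. If their hosts have sizes $m$ and $m'$, then $|Z|\le2\varepsilon\min(m,m')$. Moreover, $\mathrm{out}\ge100|Z|$ on $Z$.* The valley is shorter than $\varepsilon r$, so $r$ is large and nearly constant on it. It therefore has a neighbour on each side. It has no host and consists of neither sources nor sinks, so the left neighbour is falling and the right one is rising. The size bound follows because $r$ grows from the valley towards both hosts. The last claim follows from (2), as in (W2).

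*(W5) If $\pi_{uv}>0$, then at most $C$ windows lie between $u$ and $v$.* The nodes from $u$ to $v$ split into two intervals on each of which $a$ varies by at most $\frac14$. In such an interval of length $\ell$, the $x$-th node has $f\ge x(\ell-x)/4$. Hence the sum of $1/r$ over the interval is at most $8$. By (W1), each window contributes at least $1/C$ to this sum.

**Step 3: making windows regular.** Take a window with $m>1$ and $\mathrm{out}\ge100m$. The other case of (W2) is symmetric. For each pair $u<v$ in the window, add $\frac12-\pi_{uv}$ to its flow. Take the same amount, proportionally, from the flows of $u$ that end beyond the window, and let it start at $v$ instead.

This preserves $\mathrm{out}-\mathrm{in}$ at every node. It preserves both $\mathrm{out}$ and $\mathrm{in}$ at nodes outside the window. A pair leaving the window loses less than one hundredth of its flow and gains less than $1/300$. Each pair is affected by at most two windows, so we can treat all windows simultaneously. Afterwards all flows lie in $[0,0.51]$, and those inside windows equal $\frac12$.

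**Step 4: attaching the other nodes.** Reverse the order inside each valley $Z$. Let $g'(v)$ be $s(v)$ minus the number of nodes before $v$ in the new order. Then $g'=g$ outside valleys. On $Z$ we have $|g'-g|\le|Z|$, and $g'$ decreases along the new order. So $Z$ consists of an interval $Z^+$ with $g'>0$, followed by an interval $Z^-$ with $g'\le0$.

The *clients* of a host that follows sources are these sources and the adjacent $Z^+$, if there is one. The clients of a host that precedes sinks are these sinks and the adjacent $Z^-$. A *unit* is a window together with its clients. Among the clients of a unit, we let later nodes beat earlier ones.

We now move tails and heads of flows. Moving an end to a host means spreading it evenly over that host. The rules for tails are:

- A tail at a sink moves to the preceding host.
- A tail at a source or a valley node moves to the following host.
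- As an exception, a client $v$ of that following host keeps $\max(0,g'(v)-0.6m)$ of its flow that ends beyond the host, where $m$ is the size of the host.

The kept amount is available, since at least $g(v)-0.52m$ of the flow from $v$ ends beyond the host. Heads move independently, by the mirror-image rules. We discard all flow that lay inside a valley or now lies inside a unit. All remaining flow goes forwards.

We need the net flow out of each unit to equal the sum of $g'$ over it. This can fail only at a valley $Z$. Let $I$ be the flow that entered $Z$ from outside, and put
$$\theta=I+\sum_{v\in Z^-}g'(v).$$
Sending $\theta$ evenly from the left host to the right host corrects both units, because $g$ and $g'$ have the same sum over $Z$.

We check that $\theta$ is admissible. Each $v\in Z^-$ contributes at least $\mathrm{out}(v)-2|Z|$ to it, so $\theta\ge0$ by (W4). Let $m$ and $m'$ be the sizes of the left and right hosts. The original flow $\pi_{yv}$ is non-increasing in $v$. So a node of $Z$ receives at most $f/m$ from nodes before the left host, where $f$ is taken just before that host. By (W1), $\mathrm{in}\le C_\Lambda m$ on $Z$. Hence $\theta\le C_\Lambda m|Z|\le mm'/100$.

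At most $\zeta m$ nodes move their ends to a host of size $m$, so all flows remain below $1$. They therefore define a weighting of the pairs between different units.

Define the *residual* of a node as its score minus its weight against other units. For a client, also subtract its wins against clients of its own unit. In a unit whose window has $m$ nodes:

- the residuals have the sum required by (B2), which is $0$ for a singleton;
- a client before its host has residual $\min(g',0.6m)$;
- a client after its host has residual $m-\min(|g'|,0.6m)$;
- the residuals on the window are within $\zeta m$ of a common value, by Step 3.

**Step 5: rounding and assembling.** By (1), (W1), (W3) and (W4), the total variation of $s$ on a window, and of $g'$ on its clients, is at most $Cm$. Cut the window, the sources or sinks, and the part of the valley into intervals of size at most $\max(1,\kappa\zeta m)$. Choose them so that $s$, respectively $g'$, varies by at most $\zeta m$ on each. These intervals are the pieces, and the units are the groups. Each unit has boundedly many pieces.

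By (W5), each unit shares non-homogeneous cells only with the $C$ nearest units. In such a cell, mark a piece if its unit's window is at most $\kappa$ times as large as the other window. Apply Lemma 4.

A singleton is a whole group, so it receives exactly its score. In any other unit, the error in Lemma 4(c) is at most $2+C\kappa m+\zeta m\le2\zeta m$. We claim that the new residuals make the unit a box, with the window as $H$ and the clients as $P$.

Condition (B2) holds by Lemma 4(a). A piece of clients that kept no flow has only homogeneous cells, so its residuals are unchanged. On other pieces of clients, the residuals are within $4\zeta m$ of $0.6m$ or of $0.4m$. On the window they are within $6\zeta m$ of a common value, and by (B2) their mean is within $\zeta m+1$ of $m/2$. This proves (B1).

As runs take the pieces, cut at the ends of all intervals from Lemma 4(b). There are boundedly many runs, and the variation is at most $Cm$. Lemma 6 now completes every unit, which gives a rewiring of $T$.

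The layouts from Lemma 6 have bounded width in this rewiring. Indeed, the nodes of a run have the same arcs to other units, and an interval of clients has the same arcs to all clients outside it. Join these layouts one after another, in the order of the windows. In a union of initial units, all nodes outside the last $C$ units lose to every node outside the union. The last $C$ units contribute boundedly many classes. So the whole layout has bounded width. ∎

## B Proofs for Section 4

Let $q$ be the quantifier rank of $\varphi$.

### Proof of Lemma 8

By Theorem 3, rewire $T-\{a,b\}$ so that it has a layout of width $w$. This changes no score in $T$. Record in the label of each node its arcs with $a$ and $b$. Then $\varphi$ is determined by the rank-$q$ type of $T-\{a,b\}$.

Colour every set of the layout by its classes. For sets $X\subset X'$ of the layout, the *slice* $X'\setminus X$ acts on coloured tournaments. It adds its nodes, joins them to the old nodes according to their colours, and recolours. Its *signature* consists of the recolouring map and the induced map on types. Signatures belong to a finite monoid that depends only on $\varphi$ and $w$. Choose $t\ge2^{q+2}$ and $p$ so that $\beta^t=\beta^{t+p}$ for all elements $\beta$ of this monoid.

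To *switch* a node is to reverse its arcs with both $a$ and $b$. First switch $t$ nodes that lose to $a$ and beat $b$. Let $R$ be the set of nodes that now lose to $b$ and beat $a$. By invariance, the value of $\varphi$ after switching $j$ nodes of $R$ depends only on $j$. The case $j=t$ gives the original scores, and $j=t+p$ gives the new ones.

The layout contains a chain $X_0\subset\dots\subset X_h$, with $h\ge\lfloor\log_2|R|\rfloor$, in which each $X_{i+1}\setminus X_i$ contains a node $z_i\in R$. Colour each pair $i<j$ by two signatures of $X_j\setminus X_i$: the present one, and the one with $z_i$ switched. For large $k_0$, Ramsey's theorem gives $t+p+2$ indices on which these signatures are constant, say $e$ and $\beta$. Then $e^2=e$. Switching one node in each of the first $j\le t+p$ slices gives the product $\beta^je$. This is the same for $j=t$ and $j=t+p$, which proves the lemma for CMSO.

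For FO, note that $\beta$ has the same recolouring map as $e$, and this map is idempotent. Consider $j$ consecutive copies of one slice with signature $\beta$. The arc between nodes of copies $i<i'$ depends only on which nodes of the slice they are, and on whether $i'=i+1$. Arcs to the initial tournament distinguish only the first copy, and final colours distinguish only the last. The usual Ehrenfeucht–Fraïssé strategy for linear orders with successor therefore gives $\beta^t=\beta^{t+1}$. So we may take $p=1$. ∎

### Proof of Lemma 9

Let $a,b\in C$ be distinct. Prescribe the $4k_0$ arcs between $\{a,b\}$ and $2k_0$ other nodes of $C$, as Lemma 8 requires. A prescribed arc can leave only a set that splits $C$. So Fact 1 gives a rewiring containing these arcs, and we may transfer $p$ from $s(b)$ to $s(a)$ without changing $\varphi$.

Suppose that $s(b)\ge s(a)+p$. Then the new function is a convex combination of $s$ and of $s$ with its values at $a$ and $b$ exchanged. Since $\delta$ is affine in $s$, the set $C$ remains linked. If the inequality is strict, $\sum s(v)^2$ decreases. We may therefore assume that each of $s$ and $s'$ varies by at most $p$ on $C$.

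If $s\ne s'$, choose $a$ and $b$ with $s(a)<s'(a)$ and $s(b)>s'(b)$. Then
$$s(b)-s(a)\ge s'(b)-s'(a)+2p\ge p.$$
So a transfer exchanges $s(a)$ and $s(b)$, and it brings $s$ closer to $s'$. Repeat this until the two functions are equal. ∎

### Proof of Theorem 10

**From cut logics to FO and CMSO.** Both cut logics are score-invariant, and MCL translates directly into CMSO.

For CL, let $\delta(X)=j$, and let $F$ be the set of ends of the arcs leaving $X$. No arc leaves $X\setminus F$ in $T-F$. In any tournament, a node of maximum score reaches all nodes in at most two steps (Landau 1953). Hence $X\setminus F$ is either empty or the set of nodes reachable in $T-F$, in at most two steps, from a single node. Nickelsen and Tantau (2005) use the same idea to define reachability. So $X$ is FO-definable from at most $2j+1$ parameters. We replace $\exists^jX$ by quantifiers over these parameters, together with the FO condition that exactly $j$ arcs leave the defined set.

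For the converse, let $\varphi$ be score-invariant, with $p$ and $k$ as in Section 4. We will often use the following consequence of the definition of $\delta$:
$$s(v)<|Y|+\delta(Y)\ \text{ for }v\in Y,\qquad s(v)\ge|Y|-\delta(Y)\ \text{ for }v\notin Y.\tag{3}$$

**Blocks.** A *break* is a set of the form $\{v:s(v)\le t\}$ with $\delta\le k$. In particular, $\emptyset$ and $V$ are breaks. A *block* is the difference $W=X'\setminus X$ of two consecutive breaks. Put $\alpha=|X|$ and $\beta=|X'|$. The *offset* of $v\in W$ is $s(v)-\alpha$. The node $v$ is *low* if $s(v)\le\alpha+3k$, *high* if $s(v)\ge\beta-3k$, and *deep* otherwise.

Any $j$ low nodes have at least $j\alpha-k+\binom j2$ wins in total. So there are $O(k)$ low nodes and, symmetrically, $O(k)$ high nodes.

No set $Y$ with $\delta(Y)\le k$ splits the deep nodes. To see this, sort the nodes by score and use $f$ and $g$ from Appendix A. We have $f(|Y|)\le k$. If $|Y|$ is not the size of a break, this position lies inside an interval of equal scores. There $g$ drops by exactly $1$ at each step, so $f$ decreases by at least $1$ per step towards one end of the interval. Hence $|Y|$ is within $k$ of the size of a break. So $|Y|\le\alpha+k$ or $|Y|\ge\beta-k$, and (3) gives the claim.

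**Letters.** Fix a multiple $p'$ of $p^2$ and a large $N$, both specified below. For FO we take $p'=1$. The *letter* of a block records $\delta(X)$ and $\delta(X')$. For a block with at most $N$ nodes, it also records the multiset of labels with offsets. For a larger block, it records instead:

- the multiset of labels with offsets of the low nodes;
- the multiset of labels with values $\beta-s(v)$ of the high nodes;
- the number of deep nodes of each *kind*, both capped at $N$ and modulo $p'$.

Here a kind is a label together with an offset modulo $p$. There are finitely many letters.

Let $W^\circ$ be a block of some tournament with the same letter as $W$. Replace $W$ by $W^\circ$, keeping the offsets in all blocks. By (3), only low and high nodes matter when scores in $W$ are compared with scores in other blocks. So the blocks remain sorted, and $f$ takes the same values on each block as before. By Fact 1 we obtain a score function $s^\circ$, and its blocks are the expected ones.

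*Claim: $\varphi(s^\circ)=\varphi(s)$.*

Only large blocks need an argument. Let $C$ be the set of deep nodes of $W$. It is linked when $N$ is large. The nodes of $X$ and the low nodes together beat boundedly many deep nodes. Symmetrically, boundedly many deep nodes beat a high node or a node outside $X'$. Choose $B\subseteq C$ that contains all these deep nodes and has a fixed even size $b\ge4(k+p)$. Fix an order on $B$, and reorient the pairs inside $C$ as follows.

1. Make $C\setminus B$ a linear order in which each kind is an interval.
2. Let each node of $C\setminus B$ beat exactly the first $b/2+j$ nodes of $B$. Choose $0\le j<p$ so that its score is unchanged modulo $p$.
3. Orient $B$ so that its scores are unchanged modulo $p$ and all out-degrees inside $B$ are within $p$ of $(b-1)/2$.

The third step is possible because the total score of $C$ is fixed. The required residues of the inner out-degrees therefore sum to $\binom b2$ modulo $p$. Choosing each value just above or below the mean gives the exact sum. For these values, a subset of $B$ of size $0<x<b$ has
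$$\delta\ \ge\ \tfrac12x(b-x)-p\min(x,b-x)\ \ge\ k$$
inside $B$, so Fact 1 applies. Every other deep node has at least $k$ arcs to $B$ and at least $k$ arcs from $B$. Hence $C$ is still linked, and $\varphi$ is unchanged by Lemma 9.

Regard $C\setminus B$ as a word whose symbols record the label and the number $j$. The rest of the tournament sees a node of this word only through its symbol. So $\varphi$ depends only on the rank-$q$ type of the word. Each kind is a factor with period $p$. For a suitable $p'$, lengthening or shortening a long such factor by $p'$ preserves the type. For FO, $p'=1$ suffices. Since $p^2$ divides $p'$, this operation also preserves all scores modulo $p$, and $C$ stays linked.

For large $N$ we can thus reach the numbers of deep nodes of each kind in $W^\circ$. The resulting scores equal $s^\circ$ outside the deep nodes and are congruent to $s^\circ$ on them. Lemma 9 proves the claim.

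**Regularity.** Fix a representative block for each letter. Consider words in which the values of $\delta$ match between consecutive letters and are $0$ at both ends. Such a word determines a function $s$, by concatenating representatives with their offsets. Let $L$ consist of those words for which $s$ is a score function satisfying $\varphi$. By the claim, a tournament satisfies $\varphi$ if and only if its word of letters is in $L$.

Call an arc from an earlier block to a later block an *upset*. In any tournament realising a word, at most $k$ upsets pass each boundary between blocks. So the upsets can be placed on $k$ tracks without overlaps. An *annotated letter* specifies the arcs inside the block, the tracks that pass through it, and the nodes at which tracks end or start.

The tournament is FO-interpretable in its annotated word, and correctness of the annotation is FO-definable. So the correct annotated words satisfying $\varphi$ form a regular language. Its projection $L$ is regular too.

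**Aperiodicity for FO.** Let $\varphi$ be in FO. A regular language is FO-definable if, for all $u,v,z$, membership of $uv^nz$ is eventually independent of $n$ (Schützenberger 1965; McNaughton and Papert 1971). So suppose that $v$ is non-empty and $uv^nz\in L$ for infinitely many $n$.

By pumping, there are correct annotated words $\tilde u\tilde v^i\tilde z$, for all $i$, that satisfy $\varphi$ and project into $uv^*z$. Here $\tilde v$ projects to $v^c$ for some $c\ge1$. Let $\Sigma$ be the set of nodes of a factor $\tilde v^h$, with $h$ large. Upsets entering $\Sigma$ end in its first copy of $\tilde v$, and upsets leaving $\Sigma$ start in its last copy.

Insert one more copy of $v$ in the middle of $\Sigma$ to obtain $\Sigma'$. Keep all upsets that do not lie inside $\Sigma$, and create no others outside $\Sigma'$. We show that the pairs inside $\Sigma'$ can be oriented to give the right scores.

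Let $X$ be the set of nodes before $\Sigma'$. Apply Fact 1 to the scores required inside $\Sigma'$. It suffices that, for every $Y\subseteq\Sigma'$, at most $\delta(X\cup Y)$ kept upsets leave $X\cup Y$. A violating set has $\delta(X\cup Y)<2k$. The scores in a copy of $v$ differ by a bounded amount from the number of nodes before that copy. So by (3), for large $h$, the set $Y$ either misses the last $c+1$ copies of $v$ or contains the first $c+1$ copies. Deleting one such copy gives a subset of $\Sigma$ with the same value of $\delta$ and the same leaving upsets. This is impossible, because the original tournament exists.

We obtain an annotation $\tilde v'$ of $v^{hc+1}$, using $k$ new tracks for its inner upsets. All words $\tilde u\,\tilde v^i\,(\tilde v')^j\,\tilde v\,\tilde z$ with $i\ge1$ are correct. Since $\varphi$ translates to FO on annotated words, it has the same value on them for all large $i$ and $j$. When $c$ divides $j$, the projection lies in $L$, so by invariance this value is true. Since $c$ and $hc+1$ are coprime, the projections include $uv^nz$ for every large $n$. Hence $L$ is FO-definable.

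**Back to cut logics.** For $v\notin X$ we have
$$s(v)-|X|=\delta(X\cup\{v\})-\delta(X),$$
and a similar identity holds for $v\in X$. So for sets with $\delta(X)\le k$, CL expresses $s(v)-|X|=j$ for each fixed $j$.

Such a set is a break unless $s(u)\ge s(v)$ for some $u\in X$ and $v\notin X$. By (3), both of these scores would be within $k$ of $|X|$. Hence CL defines the breaks and their order. It also defines the letters when $p=p'=1$, and MCL defines them in general.

If $\varphi$ is in FO, translate an FO definition of $L$ by letting positions range over the breaks other than $V$. If $\varphi$ is in CMSO, take a monadic second-order definition of $L$ (Büchi 1960), and represent sets of positions by unions of blocks. The result is a CL sentence in the first case and an MCL sentence in the second, and it is equivalent to $\varphi$. ∎
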